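# Pac-Learning Unrestricted Recursion from Hereditary Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive logic programs are known to be pac-learnable from examples alone only when their recursion is severely limited. We show that one condition on the sample removes every such limit. Call a distribution *hereditary* if the small pieces of its examples also occur as examples, with at most a polynomial loss in probability. Lists of independent elements and uniformly random length have this property. We describe an algorithm, SCALE, that learns any fixed program on lists or trees from a hereditary distribution in polynomial time, when the program's tests on individual elements are unknown conjunctions. The program may have any constant number of clauses and recursive calls, and may use negation and auxiliary predicates. No queries are made.

We also locate the boundaries of this result. Under a standard cryptographic assumption, it holds for a data type exactly when that type is well-quasi-ordered under finite colorings. The more familiar requirement that *subgoals* occur as examples is not enough: under it, a two-clause program is still as hard to learn as DNF.

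## Introduction

One of the oldest goals of inductive logic programming is to learn recursive programs from random examples. Cohen [1993] gave a polynomial algorithm, FORCE2, for two-clause linear recursive determinate programs, using an oracle that recognizes the base case. His paper left two problems.

**Restricted recursion.** Cohen asked about programs with a constant number of clauses and recursive calls. He later extended FORCE2 to several calls in one clause [Cohen, 1995a], but showed that without the oracle even two clauses are as hard to learn as DNF [Cohen, 1995b]. A general result must therefore use queries, as Džeroski *et al.* [1992] do, or assume something about the sample.

**Unexplained samples.** Practical systems are often given small substructures along with their examples [Quinlan, 1990]. Cohen [1993] suggested that in practice a fair supply of base-case instances could replace his oracle. This raises the question of which property of a sample makes recursion learnable, and for which programs.

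In this paper we answer that question for programs whose unknown conjunctions test one element at a time. Our main result is that all such programs on lists and trees are learnable from hereditary samples (Theorem 2 and Corollary 1). The learner need not even be told the recursive structure (Corollary 2).

The difficulty is that small examples need not reveal the tests. A program may ignore some tests, confuse others, or respond to a test only in certain contexts. We show that the outputs on the constant-size pieces of an input nevertheless determine the output on the whole, and that this output can be computed from them in polynomial time (Theorem 1). The proof never examines the program. It uses only a well-quasi-ordering of the data, and Theorem 3 shows that this ordering is necessary. Theorem 4 shows that the pieces cannot be replaced by subgoals.

The closest earlier positive results concern particular recursions. Blum and Kalai [1998] learn whether some element of a collection passes a test, when the elements are independent. Curricula have been analyzed for parities [Abbe *et al.*, 2023] and for semiautomata [Rajaraman *et al.*, 2026]. Wang *et al.* [2023] study hidden classifiers observed through a program, and Chen *et al.* [2025] study generalization from short inputs to long ones; their guarantees concern information rather than running time. To our knowledge, ours is the first polynomial-time result without queries that places no restriction on the recursion.

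## The class of learnable programs

**Data.** Fix a finite set of relation symbols. A *shape* $S$ is a finite nonempty structure over these symbols. For a nonempty set $W$ of its elements, $S|W$ is the induced substructure. A *data type* is a class of shapes closed under renaming and under taking such substructures.

A list is a linear order, so its substructures are its subsequences. A tuple of lists is a linear order with marks saying which list each element belongs to. An ordered forest has an ancestor relation and a left-to-right relation; deleting a node passes its children to its parent.

An *example* $e$ is a shape with $n$ boolean features on each element. The *piece* $e|W$ has shape $S|W$ and keeps the features. In logic programming terms, an element is a record and its features are the literals that a constant-depth determinate clause can test on that record. There are polynomially many of these [Džeroski *et al.*, 1992].

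**Programs.** A *guard* is a conjunction, of any length, of features and negated features. Here is a program with one guard $G$:

```
alternates([X]).
alternates([X,Y|Zs]) ← G(X), not G(Y), alternates([Y|Zs]).
alternates([X,Y|Zs]) ← not G(X), G(Y), alternates([Y|Zs]).
```

We treat everything but the guards as a black box. Let $\Sigma$ be a finite set of colors. A *control* is a function $\pi$ that takes a shape $S$ and a coloring $h:S\to\Sigma$ and returns an output. The output may be a truth value, or any finite object that mentions elements of $S$, such as a rearranged list. We require only that renaming the elements renames the output in the same way.

A *program* consists of $k$ guards and a control with $\Sigma=\{0,1\}^k$. It colors each element of an example with the values of the guards, and labels the example with the output of the control. This covers every terminating Prolog program with a fixed number of clauses that reaches the features only through conjunctive tests on single elements.

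The control and $k$ are constants. The quantities that grow are $n$, the lengths of the guards, and the maximum number $T$ of elements in an example. The learner may call the control as a subroutine, paying for the symbols it writes and reads. For a polynomial-time control, our bounds are ordinary polynomial time bounds.

**Well-quasi-orders.** An *embedding* of colored shapes is a color-preserving isomorphism onto an induced substructure. Call a data type *wqo* if, for every finite set of colors, every infinite sequence of colored shapes has a member that embeds in a later member. This is the finite-label form of labelled well-quasi-ordering; see [Brignall and Vatter, 2022].

**Samples.** A distribution $D$ is *$(c,\lambda)$-hereditary* if, for every example $e'$ with at most $c$ elements,
$$\Pr_{e\sim D}[\text{some piece of } e \text{ is isomorphic to } e']\ \le\ \lambda\Pr_{e\sim D}[e \text{ is isomorphic to } e'].$$
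Two families satisfy this condition for every $c$.

- *Random lists.* Choose a length uniformly from $1,\dots,T$, and draw the elements independently from any distribution on feature vectors. A given list of length $m$ can occur in at most $T^m$ places, and length $m$ has probability $1/T$. Thus $\lambda=T^{c+1}$ suffices. The same holds for mixtures of these distributions.
- *Thinned distributions.* Draw $e$ from an arbitrary distribution. With probability $1/2$, keep it. Otherwise choose $m$ uniformly from $1,\dots,|e|$ and keep $m$ random elements. Each piece of size at most $c$ is returned with probability at least $1/(2T^{c+1})$, so $\lambda=2T^{c+1}$ suffices.

A control is *learnable from hereditary samples* if there are a constant $c$ and an algorithm with the following property. For all guards and all $(c,\lambda)$-hereditary $D$, with probability at least $1-\delta$ the algorithm outputs a hypothesis with error at most $\epsilon$ under $D$. Both learning and evaluating the hypothesis take time polynomial in $n$, $T$, $\lambda$, $1/\epsilon$ and $1/\delta$. The hypothesis need not have the same form as the target.

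## The SCALE learning algorithm

SCALE is shown in Figure 1. It is given a finite set $\mathcal P$ of controls over $\Sigma$, one of which is correct, and two constants $c$ and $d$ that the analysis will supply. A set or example is *small* if it has between 1 and $c$ elements.

```
program SCALE(sample)
  number the elements of each small example in all possible ways
  for each shape S0 on {1,...,m}, m ≤ c, do
    DL[S0] := a decision list, with at most kc literals per test,
              consistent with the numbered examples of shape S0
  return the hypothesis that, on an example e with shape S,
    sets y(W) := the prediction of DL on e|W, for each small W,
    and outputs extend(S, y)

subroutine extend(S, y)
  for each control π in P do
    L(x) := Σ for every element x
    if (S, y, L) is locally solvable for π then
      for each element x do
        choose a color a for which (S, y, L) stays
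          locally solvable when L(x) is replaced by {a}
        L(x) := {a};  h(x) := a
      return π(S, h)
  return false
```

*Figure 1: The SCALE algorithm*

Training uses only the small examples, on which the target is a function of boundedly many conjunctions. To label a large example, the hypothesis first predicts the labels of all its small pieces. It then looks for any coloring that explains those predictions, and runs the control on that coloring.

More precisely, a *problem* $(S,y,L)$ consists of a shape $S$, an output $y(W)$ for each small $W\subseteq S$, and a set $L(x)\subseteq\Sigma$ of permitted colors for each element. A *solution* for $\pi$ is a coloring $h$ with $h(x)\in L(x)$ for all $x$ and
$$\pi(S|W,h)=y(W)\quad\text{for all small } W.$$
Here and below, colorings are restricted as needed. A problem is *locally solvable* if its restriction to every nonempty set of at most $d$ elements has a solution. This can be tested with $O(T^d)$ searches of constant size.

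As an illustration, take *alternates* with $c=2$. Every singleton is positive, and a pair is positive when $G$ distinguishes its two elements. Suppose that the negative pairs in $[w,x,y,z]$ are $[w,y]$ and $[x,z]$. The subroutine may give $w$ the color 0. It must then color the other elements $1,0,1$, and it answers "true". The true coloring may be the opposite one, and no label could reveal this, but the answer is the same.

Two things must be proved in general. Every solution must give the right answer, and the greedy search must never get stuck.

## Formal results

**Theorem 1** *Let $\mathcal P$ be a finite set of controls on a wqo data type. There are constants $c$ and $d$ with the following property. Suppose that $\pi_0\in\mathcal P$, that $h_0$ colors $S$, and that $y(W)=\pi_0(S|W,h_0)$ for all small $W$. Then* extend$(S,y)$ *finds $\pi$ and $h$ with $\pi(S,h)=\pi_0(S,h_0)$. Apart from its final call to $\pi$, it runs in time polynomial in $|S|$.*

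The proof rests on two lemmas.

**Lemma 1** *There is a constant $c\ge1$ such that, whenever $\pi,\pi'\in\mathcal P$ and $\pi(S,h)\neq\pi'(S,h')$, some $W$ with $|W|\le c$ has $\pi(S|W,h)\ne\pi'(S|W,h')$.*

*Proof.* Fix $\pi$ and $\pi'$. Call $(S,h,h')$ a *disagreement* if the two outputs differ, and call it *minimal* if no proper restriction is a disagreement. Every disagreement restricts to a minimal one.

Suppose there were an infinite sequence of minimal disagreements of strictly increasing size. Regard them as shapes colored by $\Sigma\times\Sigma$. One embeds in a later, larger one. Since controls respect renaming, the image is a disagreement, which contradicts minimality of the larger one. Hence the sizes are bounded. Take the largest bound over the finitely many pairs $\pi,\pi'$. ∎

The second lemma needs more care, because a problem is not a colored shape: it carries data on subsets as well as on elements. We encode those data by colors, using an idea from Pouzet's [1972] theorem that such classes of structures have finitely many minimal obstructions.

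**Lemma 2** *For every $c$ there is a constant $d$ such that, for each $\pi\in\mathcal P$, every locally solvable problem has a solution.*

*Proof.* Fix $\pi$. Call a problem *critical* if it has no solution but every proper restriction has one. Every unsolvable problem restricts to a critical one, so it suffices to bound the size of critical problems.

Suppose there were an infinite sequence of critical problems of strictly increasing size, all larger than $c+1$. In each, choose distinct elements $p_0,\dots,p_c$. Let $h_i$ solve the restriction to $S\setminus\{p_i\}$, and set $h_i(p_i)=*$, where $*$ is a new symbol. Give each element $x$ the color
$$\bigl(L(x),\,h_0(x),\dots,h_c(x)\bigr).$$
There are finitely many such colors. Hence there are problems $(S,y,L)$ and $(S',y',L')$ in the sequence, with $|S|<|S'|$, and an embedding $\phi$ of the first colored shape in the second. Write $h'_i$ for the colorings chosen in the second problem.

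Since $\phi(S)$ is a proper subset of $S'$, the restriction of the second problem to $\phi(S)$ has a solution $g$. We claim that $g\circ\phi$ solves the first problem. It uses permitted colors, because $L'(\phi(x))=L(x)$.

Let $W\subseteq S$ be small. It omits some $p_i$, so $h_i$ does not take the value $*$ on $W$. Then $h'_i$ does not take that value on $\phi W$, so $\phi W$ omits the $i$th chosen element of $S'$. Therefore
$$\begin{aligned}
\phi(y(W))&=\phi\bigl(\pi(S|W,h_i)\bigr)=\pi(S'|\phi W,h'_i)=y'(\phi W)\\
&=\pi(S'|\phi W,g)=\phi\bigl(\pi(S|W,g\circ\phi)\bigr).
\end{aligned}$$
Undoing the renaming gives $y(W)=\pi(S|W,g\circ\phi)$. So the first problem has a solution, a contradiction. Finally, take the largest bound over $\pi\in\mathcal P$. ∎

*Proof of Theorem 1.* Take $c$ from Lemma 1 and then $d$ from Lemma 2. A problem is now solvable exactly when it is locally solvable. The initial test succeeds for $\pi_0$, so it succeeds for some first $\pi$. At every later step the current problem has a solution, and the color that this solution gives to $x$ is an available choice. The loop therefore ends with a solution $h$.

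The pairs $(\pi,h)$ and $(\pi_0,h_0)$ give the same output on every small set. By Lemma 1 they give the same output on $S$. The subroutine makes $O(|S|)$ tests of local solvability, so the time is polynomial. ∎

This is the main step toward the learning result.

**Theorem 2** *Every control on a wqo data type is learnable from hereditary samples, by SCALE.*

*Proof.* We first check that the decision lists exist. That functions of boundedly many conjunctions are learnable is known [Blum and Singh, 1990]; we give a short argument.

Fix a shape $S_0$ on $\{1,\dots,m\}$, with $m\le c$. Applying each guard to each element gives $km$ conjunctions over $mn$ variables. The label depends only on which of them fail. List the subsets $J$ of these conjunctions in order of decreasing size. For each $J$, and each choice of one literal from every member of $J$, write the rule

> if all the chosen literals are false, output the label that results when exactly $J$ fails.

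Let $J^*$ be the set that actually fails. A rule for $J$ can fire only if $J\subseteq J^*$, and some rule for $J^*$ fires. So the first rule to fire is correct.

Rivest's [1987] algorithm now finds a consistent list in polynomial time. It repeatedly picks a test that covers some remaining examples, all with the same label, and removes them. Such a test exists: take the first rule above that covers any remaining example. There are $n^{O(1)}$ tests and boundedly many shapes and outputs, and no list needs a test twice. Hence the collection of lists comes from a set of size $2^{n^{O(1)}}$.

Call a small example *misread* if the lists predict it wrongly under some numbering of its elements. This property is invariant under isomorphism, and no training example is misread. By the usual union bound [Blumer *et al.*, 1987], a sample of size $(n^{O(1)}+\ln(1/\delta))/\eta$ ensures, with probability $1-\delta$, that the misread examples have total probability at most $\eta$.

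Take $\eta=\epsilon/\lambda$, and sum the hereditary inequality over the isomorphism classes of misread examples. The probability that a random example has a misread piece is at most $\lambda\eta=\epsilon$. On every other example $y$ is correct, so by Theorem 1 the hypothesis is correct. ∎

**Corollary 1** *Every control on lists, tuples of lists, or ordered forests is learnable from hereditary samples.*

*Proof.* By Higman's [1952] lemma, every infinite sequence of words over a finite alphabet contains a word that is a subsequence of a later one. This covers lists, and also tuples of lists, whose marks can be included in the alphabet.

By Kruskal's [1960] theorem, every infinite sequence of finitely colored ordered trees contains a tree that maps injectively into a later one, preserving colors, nearest common ancestors and left-to-right order. Such a map is an embedding in our sense. For forests, add a root with a new color. ∎

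In particular, *any* distribution can be handled if a teacher also labels the small pieces of each random example. The learner can then simulate the small examples of the thinned distribution, which are all that SCALE uses. Error $\epsilon/2$ on the thinned distribution implies error $\epsilon$ on the original.

The result can be strengthened in three ways. First, the learner need not know the control or any of the constants.

**Corollary 2** *There is a single algorithm, given only $n,T,\epsilon,\delta$ and random examples, with the following property. For every polynomial-time control on a wqo data type there are a constant $c$ and a polynomial $p$ such that, for all guards and all $(c,\lambda)$-hereditary distributions, with probability $1-\delta$ the algorithm halts within $p(n,T,\lambda,1/\epsilon,1/\delta)$ steps and outputs a polynomial-time hypothesis with error at most $\epsilon$.*

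*Proof.* Enumerate all candidates, each consisting of a machine for the control and values of $k$, $c$ and $d$. At stage $t$, run SCALE with each of the first $t$ candidates and each sample size $2,4,\dots,2^t$. Stop every run, and every evaluation of a hypothesis, after $2^t$ steps. Estimate the errors of these $t^2$ hypotheses on $O(\epsilon^{-2}\log(2t/\delta))$ fresh examples, and return any whose estimate is at most $\epsilon/2$.

By Hoeffding's inequality and a union bound, with probability $1-\delta/2$ all estimates at all stages are within $\epsilon/4$ of the truth. The correct candidate has a constant position in the enumeration. Once $2^t$ exceeds a suitable polynomial, Theorem 2 shows that it yields error at most $\epsilon/4$ with probability $1-\delta/2$. ∎

Second, when features are independent of the shape, no condition on the data type is needed.

**Corollary 3** *For every control on any data type there is a constant $c$ such that the control is learnable, in time polynomial in $n,T,\lambda,1/\epsilon,1/\delta$, under the following distributions. The shape is drawn from any distribution giving probability at least $1/\lambda$ to each isomorphism class with at most $c$ elements. The feature vectors are then drawn independently from one arbitrary distribution.*

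*Proof.* Define a control $\hat\pi$ on sets with no relations. Its output on a colored set is the table that gives $\pi(S,h)$ for *every* shape $S$ of the data type on that set. Sets form a wqo data type, as one sees by ordering them arbitrarily and applying Higman's lemma. Take $c$ and $d$ from Theorem 1 for $\hat\pi$.

Train as before. Given an example with shape $S$, fill in $y(W)$ by predicting the label of every shape on $W$, using the example's features. Find $h$ with *extend*, but return $\pi(S,h)$ instead of computing the whole table. If $y$ is correct, Theorem 1 says that the whole table is correct, including this entry.

Suppose that the misread examples have probability at most $\eta$. A fixed small shape with independent features is then misread with probability at most $\lambda\eta$. There are at most $T^c$ small sets and boundedly many shapes on each, so the error is $O(T^c\lambda\eta)$. Choose $\eta$ to make this at most $\epsilon$. ∎

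Corollary 3 allows graphs, circuits, and lists with equality and order relations. It applies to the class that Cohen asked about whenever the background predicates consist of a fixed set of relations and any number of unary tests. In that case a constant-depth determinate clause of bounded arity needs only boundedly many variables, and the unary literals on each variable form a guard. With a bounded number of clauses only finitely many controls arise, and $\mathcal P$ can contain the control $\hat\pi$ for each of them.

Third, guards may have $r>1$ arguments, with features on tuples, if they distinguish boundedly many kinds of element. Suppose that each example can be divided into at most $b$ classes, where $b$ is a constant, so that a guard's value depends only on the classes of its arguments. The classes may be unknown and may vary between examples. Use the classes as colors, and let $\mathcal P$ contain one control for each table of guard values on tuples of classes. The proof of Theorem 2 goes through with $km^r$ conjunctions in place of $km$.

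## Negative results

### Well-quasi-ordering is necessary

We use the following assumption.

**Assumption H** *There is no constant $s$ such that, for every $q$, DNF formulas with $q$ terms can be learned in time $O(n^s)$ with $\epsilon=\delta=1/10$.*

The hypothesis may have any form, and the time includes its evaluation. Assumption H follows from the assumption of Daniely and Vardi [2021] that local pseudorandom generators of every polynomial stretch exist. Their reduction expresses a generator of locality $r$ by a DNF formula with at most $2^r$ terms.

**Theorem 3** *Under Assumption H, every control on a data type is learnable from hereditary samples if and only if the data type is wqo.*

*Proof.* One direction is Theorem 2. Suppose that the data type is not wqo. Take a sequence of colored shapes in which no member embeds in a later one, with colors in $\Gamma=\{0,1\}^g$. It has finitely many members of each size. Passing to a subsequence gives $A_1,A_2,\dots$ of strictly increasing size, none of which embeds in another.

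For a set $I$ of indices, define a control $\pi_I$ with colors $\Gamma\times\{0,1\}$. It outputs "true" when the $\Gamma$-colored shape is isomorphic to some $A_i$ with $i\in I$, and some element has last bit 1.

*Claim.* Let $J$ be finite, and let $B$ be a learner with a polynomial time bound and a constant $c$. For all sufficiently large $i$, the learner $B$ fails on some instance of learning $\pi_{J\cup\{i\}}$.

To prove this, let $s\ge1$ bound the degree of the time bound. Choose $q$ so that $q$-term DNF is not learnable in time $O(n^{s+1})$. Take any $i$ with $m=|A_i|\ge q$, and mark $q$ elements $a_1,\dots,a_q$ of $A_i$. Encode a truth assignment $x$ as an example $e_x$ on the shape of $A_i$, with these features:

- $g$ features that spell the $\Gamma$-color, which serve as the first $g$ guards;
- a feature that holds exactly on the marked elements;
- for each $t\le q$ and literal $\ell$, a feature $(t,\ell)$ that has the value $\ell(x)$ on $a_t$ and is true elsewhere.

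Given a formula $F$, let the last guard require the mark and every feature $(t,\ell)$ with $\ell$ in the $t$th term. The label of $e_x$ is then $F(x)$. Every proper piece of $e_x$ has label "false", since no $A_j$ is isomorphic to a proper substructure of $A_i$.

Draw $x$ from any distribution and return a uniformly random piece of $e_x$. This distribution is $(c,2^m)$-hereditary, and its labeled examples can be produced from labeled examples of $F$. The control is a finite table, so calls to it are easily simulated. If $B$ always succeeded, running it with $\epsilon=2^{-m}/10$ would learn $q$-term DNF in time $O(n^{s+1})$. This proves the claim.

Now enumerate all learners, with their constants and time bounds, and add one index to $I$ for each. A failure on one instance depends only on the values of the control up to some size. Choose each new index so that its shape is larger than all sizes involved in earlier failures. Every failure then persists, and no learner learns $\pi_I$. ∎

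The control constructed here need not be computable, which is why the theorem treats controls as subroutines. For familiar data types an ordinary program suffices. Consider lists with an arbitrary binary relation *link*:

```
p([X|Xs])   ← first(X), q([X|Xs]).
q([X|Xs])   ← G(X), r([X|Xs]).
q([X,Y|Zs]) ← link(X,Y), q([Y|Zs]).
r([X])      ← last(X).
r([X,Y|Zs]) ← link(X,Y), r([Y|Zs]).
```

Let *link* join only consecutive elements, and let *first* and *last* hold only at the two ends. Every proper piece is then negative, while the whole list is positive when some element satisfies $G$. By the encoding above, learning this program from thinned distributions is as hard as learning DNF. Since *link* could itself be a guard, Theorem 2 also cannot be extended to unrestricted binary guards unless DNF is learnable.

### Subgoals are not enough

One might expect the useful pieces of an example to be those on which the program recurses. Consider the program

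```
exists([X|Xs]) ← G(X).
exists([X|Xs]) ← exists(Xs).
```

Call a distribution *subgoal-closed* if it draws a list of length $T$ in an arbitrary way and returns a uniformly random nonempty suffix. Every level of the recursion is then equally well represented.

**Theorem 4** *Suppose that* exists *is learnable in polynomial time under all subgoal-closed distributions in which instances of the base clause have probability at least $1/(3T)$. Then DNF is learnable in polynomial time, with polynomial advice, under every distribution.*

The idea is to make positive labels exponentially rare at the bottom of the recursion and slightly more frequent at each higher level. The new positives at a level are hidden among those inherited from below.

*Proof.* A *bag* is a sequence of $n$ vectors in $\{0,1\}^n$. It is positive for a monotone conjunction $G$ if some vector satisfies $G$. The encoding in Theorem 3, with padding, reduces learning DNF to learning the labels of bags.

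Let $T=n^2$ and $\alpha=1/(100T)$. Run the assumed learner with $nT$ features, $\epsilon=\alpha$ and $\delta=1/100$, enforcing its time bound on all inputs. Let $m\ge n$ be a polynomial bound on its sample size, and put $N=50(m+1)^2$ and $M=nN$.

An *instance* $I$ consists of a conjunction $G$ and a sequence $B$ of $M$ bags. Let $z(I)\in\{0,1\}^M$ be the true labels. The *advantage* of a circuit $C$ on $I$ is
$$C(B,z(I))-\mathbb E_u\,C(B,u),$$
where $u$ is uniform in $\{0,1\}^M$.

*Claim.* There is a polynomial $s$ such that, for large $n$ and every distribution $\mu$ on instances, some circuit of size $s(n)$ has expected advantage greater than $\alpha$.

Suppose that $\mu$ violates the claim. Counting negation of the output as free, every circuit of that size has expected advantage between $-\alpha$ and $\alpha$. We will derive a contradiction from experiments $E_0,\dots,E_T$.

*The experiments.* Divide the bags of an instance into $N$ groups of $n$. To *select with $z$ and $b$* from a group is to take its first bag whose label in $z$ is $b$, or its first bag if there is none. If $z$ is uniform, the distribution of the selected bag does not depend on $b$.

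Draw independent instances $I_1,\dots,I_T$ from $\mu$, with conjunctions $G_1,\dots,G_T$. Independently, for each $i\le N$, draw a chain of bits $b_i^T,\dots,b_i^0$. The bit $b_i^T$ is uniform. A 0 is always followed by 0, and a 1 is followed by 0 with probability $1/n$.

In experiment $E_r$, the vector $x_i^t$ comes from group $i$ of $I_t$, as follows.

- If $t\le r$, select a bag with fresh uniform labels and $b_i^t$. Take the vector at a uniformly random position.
- If $t>r$, select a bag with $z(I_t)$ and $b_i^t$. Its *key position* is that of its first vector satisfying $G_t$, or position 1 if there is none. If $b_i^t=0$, use a uniform position. If $(b_i^t,b_i^{t-1})=(1,0)$, use the key position. Otherwise use a uniform position other than the key.

Place $x_i^t$ in the $t$th of $T$ blocks of features, and make all other features true. List $i$ is $[x_i^T,\dots,x_i^1]$, and its suffix of length $t$ is given the label $b_i^t$.

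Train the learner on $m$ independent random suffixes of random lists. Then test it on the whole of one more random list $i$. The experiment *succeeds* if the $m+1$ list indices are distinct and the hypothesis outputs $b_i^T$. Let $p_r$ be the probability that $E_r$ succeeds.

*The last experiment.* In $E_T$ the vectors are independent of the chains. When the indices are distinct, the test bit is independent of everything the learner sees. Hence $p_T\le1/2$.

*The first experiment.* In $E_0$, exclude three events.

1. Some group in some $I_t$ has all its true labels equal. A small circuit tests for this in one instance, so the probability is at most $T(\alpha+N2^{1-n})=0.01+o(1)$.
2. Some $b_i^0$ is 1. The probability is at most $N(1-1/n)^T=o(1)$.
3. Fewer than $N/3$ chains start with 1. The probability is $o(1)$.

Let the target guard require $G_t$ on block $t$, for every $t$. An element at level $t$ passes this guard exactly when its vector satisfies $G_t$. If $b_i^t=0$, all vectors of that suffix come from negative bags. If $b_i^t=1$, the chain changes to 0 within the suffix, and the vector chosen there passes the guard. So all labels are correct.

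The training set is thus an independent sample from the subgoal-closed distribution on these $N$ lists, and base instances have probability at least $1/(3T)$. With probability $0.99$ the hypothesis has error at most $\alpha$. Its error on whole lists is then at most $T\alpha=0.01$. The indices collide with probability at most $0.01$. Hence $p_0\ge0.9$ for large $n$.

*Adjacent experiments.* Consider a randomized circuit that, on input $(B,z)$, runs $E_r$ with one change: at level $r$ it uses the bags $B$ and selects with $z$. It still uses uniform positions at that level. It accepts if the experiment succeeds. With $B$ drawn from $\mu$ and $z$ uniform, it accepts with probability $p_r$.

With the true labels it accepts with probability $p_{r-1}$. To see this, fix distinct list indices and the suffix lengths. A suffix shorter than $r$ does not contain its list's vector at level $r$. For any other suffix, the bit $b_i^{r-1}$ affects what is shown in $E_{r-1}$ only through the position used at level $r$. Indeed, the label is an earlier bit of the chain, and the lower vectors are independent of the chain. Given $b_i^r=1$, averaging over $b_i^{r-1}$ makes that position uniform, just as in the circuit.

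Fix the circuit's random choices, including the other instances, so that the absolute value of its expected advantage does not decrease. Its size is bounded by a polynomial independent of $\mu$. Choose $s$ to cover this circuit and the test in event 1. Then $|p_{r-1}-p_r|\le\alpha$ for every $r$, so
$$0.4\le p_0-p_T\le T\alpha=0.01.$$
This contradiction proves the claim.

*From the claim to a learner.* By the minimax theorem, some distribution on circuits of size $s(n)$ has expected advantage at least $\alpha$ on every instance. There are $2^{n^{O(1)}}$ instances. By Hoeffding's inequality, some polynomial-size multiset of circuits has average advantage at least $\alpha/2$ on all of them. This multiset is the advice.

We finish with Yao's [1982] argument, as used for learning by Vadhan [2017]. Fix $G$ and any distribution on bags. Let $a_j$ be the probability that a random advice circuit accepts $M$ independent bags whose first $j$ labels are true and whose other labels are uniform. Then $a_M-a_0\ge\alpha/2$.

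To predict the label of a bag, place it at a random position $j$ with a random label $b$. Put correctly labeled examples before it and randomly labeled examples after it. Output $b$ if a random advice circuit accepts, and $1-b$ otherwise. The prediction is correct with probability
$$\tfrac12+\mathbb E_j[a_j-a_{j-1}]\ \ge\ \tfrac12+\frac{\alpha}{2M}.$$
Sampling and testing polynomially many fixings of these choices gives a weak learner for every distribution. Boosting [Schapire, 1990] turns it into a strong learner. ∎

## Concluding remarks

We have shown that, under hereditary distributions, the form of a recursion is no obstacle to learning it in polynomial time. What matters is the data type, and the exact condition is well-quasi-ordering. Cohen's suggestion that suitable samples could replace the base-case oracle thus holds far beyond two clauses, if "suitable" means closed under deleting elements. It fails in the worst case if it means only that base cases and subgoals are well represented.

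Well-quasi-orders have been used before to prove that learners converge [Löding *et al.*, 2016]. Our use of them is closer to the nonconstructive algorithms of Fellows and Langston [1988], and it has the same drawback: the exponent may be enormous. For one control given by a finite automaton with $q$ states, pumping in the product automaton gives $c\le q^2$. For general programs there is no computable bound, since a control can ignore all lists shorter than the running time of a given machine. Corollary 2 removes the need to know the constants, but does not make them small. We have not tested SCALE experimentally, and its hypotheses are not programs of the target form.

Two questions seem most useful to pursue. One is to find small values of $c$ and $d$ for the common recursion schemes. The other is to find conditions, weaker than having boundedly many kinds of element, under which guards that compare elements can be learned from hereditary samples.
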